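\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{corol}[equation]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\se}{\mathsf e}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}

\title{Quantitative isoperimetric inequalities for free plates:\\ zero tension and higher eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We extend the quantitative isoperimetric inequality of Buoso and Provenzano for the biharmonic Steklov problem to plates without tension and to higher eigenvalues. For each $l\ge2$, in every sufficiently large dimension, the ball is the unique maximizer under volume constraint of the first eigenvalue of the cluster of order $l$. The stability estimate has the sharp exponent. It is uniform in the tension and in the way the mass is shared between the boundary and the interior. In particular, both conjectures of Buoso and Provenzano on plates without tension hold in large dimension. In every dimension, we prove the Steklov conjecture for domains of small Fraenkel asymmetry.

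\vspace{11pt}
\noindent{\bf Keywords:} biharmonic operator, Steklov and Neumann boundary conditions, higher eigenvalues, quantitative isoperimetric inequality.

\vspace{6pt}
\noindent{\bf 2020 Mathematics Subject Classification:} Primary 35P15; Secondary 35J40, 49Q10, 74K20.

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^1$ domain with outer unit normal $\nu$. Fix a tension $\tau\ge0$ and constant densities $\rho_0,\rho_1\ge0$, not both zero. We study the problem
\begin{equation}\label{pb}
\begin{cases}
\Delta^2u-\tau\Delta u=\lambda\rho_1u,&\text{in }\Omega,\\
\frac{\partial^2u}{\partial\nu^2}=0,&\text{on }\partial\Omega,\\
\tau\frac{\partial u}{\partial\nu}-{\rm div}_{\partial\Omega}(D^2u.\nu)-\frac{\partial\Delta u}{\partial\nu}=\lambda\rho_0u,&\text{on }\partial\Omega,
\end{cases}
\end{equation}
whose eigenvalues, counted with multiplicity, are $0=\lambda_1(\Omega)\le\lambda_2(\Omega)\le\cdots$. The choice $(\rho_0,\rho_1)=(1,0)$ gives the Steklov problem introduced by Buoso and Provenzano \cite{BP}, while $(0,1)$ gives the Neumann problem studied by Chasman \cite{Ch}.

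For the Steklov problem with $\tau>0$, the main theorem of \cite{BP} states that
\begin{equation}\label{old}
\lambda_2(\Omega)\le\lambda_2(\Omega^*)\big(1-\delta_N\A(\Omega)^2\big),\qquad \delta_N=\tfrac{N+1}{8N}\big(\sqrt[N]2-1\big).
\end{equation}
Here $\Omega^*$ is a ball with $|\Omega^*|=|\Omega|$, and $\A(\Omega)=\inf_x|\Omega\triangle(x+\Omega^*)|/|\Omega|$ is the Fraenkel asymmetry. The second order model for \eqref{old} is found in \cite{Br,BDR}. Buoso, Chasman and Provenzano \cite{BCP} showed that the exponent $2$ is sharp, and put Chasman's inequality for the Neumann problem in quantitative form. These results give no information when $\tau=0$, since then $\lambda_2=0$ and the fundamental tone is $\lambda_{N+2}$. It is conjectured in \cite[\S6]{BP} that the ball is still a maximizer, for both problems.

For higher eigenvalues, balls are known to be critical domains \cite{BP}, but they were not expected to be optimal (see \cite[Remark 3.3]{BCP}). Indeed, the second positive Neumann eigenvalue of the Laplacian is maximized by two balls \cite{BH}, and in the plane the disk maximizes no Steklov eigenvalue of the Laplacian after the first positive one \cite{AV}. For the latter problem in dimension $N\ge3$ we refer to \cite{VO,TV} for the stationarity of the ball for the first eigenvalue of each cluster, and to \cite{An} for numerical results.

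Our purpose is to extend \eqref{old} to $\tau=0$ and to higher eigenvalues. Let $k_l$ be the dimension of the space of spherical harmonics of order less than $l$, so that $k_1=1$ and $k_2=N+1$. We prove that for every $l\ge2$ there are $N_l$ and $c_l>0$, depending on $l$ only, such that
\begin{equation}\label{main}
\lambda_{k_l+1}(\Omega)\le\lambda_{k_l+1}(\Omega^*)\Big(1-\frac{c_l}{N}\A(\Omega)^2\Big)
\end{equation}
for all $N\ge N_l$, all $\tau,\rho_0,\rho_1$ and all $\Omega$ (Theorem \ref{T1}). The constant has the same order in $N$ as $\delta_N$. Taking $l=2$ and $\tau=0$ settles both conjectures of \cite{BP} for $N\ge N_2$. In every dimension, including $N=2$, we prove the Steklov conjecture in quantitative form when $\A(\Omega)$ is small (Theorem \ref{T2}).

As in \cite{We,Ch}, the trial functions come from eigenfunctions of the ball. As in \cite{BDR}, boundary integrals are estimated with a radial vector field. The difficulty, pointed out in \cite[\S6]{BP}, is that translations cannot provide all the orthogonality conditions. We correct the trial functions by harmonics of lower order, and show that the correction is harmless if it is bounded. We then prove that it is bounded for any domain which competes with the ball.

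Section \ref{s2} collects notation and facts on spherical harmonics. In Section \ref{s3} we study the ball and the corrected trial functions. In Section \ref{s4} we show that competing domains concentrate in a ball and satisfy a Poincar\'e inequality. Section \ref{s5} contains the isoperimetric inequalities and their sharpness, and Section \ref{s6} some final comments.

\section{Formulating the problem. Spherical harmonics}\label{s2}

The eigenvalues of \eqref{pb} are the min-max values on $H^2(\Omega)$ of
\begin{equation}\label{ray}
\frac{\int_\Omega|D^2u|^2+\tau|\nabla u|^2dx}{\rho_0\int_{\partial\Omega}u^2d\sigma+\rho_1\int_\Omega u^2dx}.
\end{equation}
Let $B$ be the unit ball centered at the origin. Up to a common factor in the eigenvalues, a dilation only changes the parameters. Hence we always assume that
$$|\Omega|=|B|,\qquad \rho_0=s,\qquad \rho_1=(1-s)N,\qquad 0\le s\le1 .$$
We write $r=|x|$, $\theta=x/r$, $\delta(r)=\min\{|r-1|,1\}$ and
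$$[f]=\frac1{|B|}\int_\Omega f\,dx,\qquad \langle f\rangle=\frac1{|\partial B|}\int_{\partial\Omega}f\,d\sigma,\qquad D=[\delta\,1_{\{r>1\}}].$$
We place the origin at a minimum point of $a\mapsto[|x-a|]$, so that $[\theta]=0$. If $v=|\Omega\setminus B|/|B|$, at least half of $\Omega\setminus B$ lies where $r\ge(1+v/2)^{1/N}\ge1+v/(3N)$. Thus
\begin{equation}\label{AD}
\A(\Omega)^2\le4v^2\le24ND .
\end{equation}
The \emph{index} of a quadratic form is the largest dimension of a subspace on which it is positive definite. Quadratic expressions in a vector-valued function are summed over its components, and tensors carry the Frobenius norm.

On the sphere $S=\partial B$, a bar denotes the mean and $\|\cdot\|$ the $L^2$ norm for the normalized measure. Let $\HH_m$ be the space of spherical harmonics of order $m$, $\Pi_m$ the projection onto it, $d_m\sim N^m/m!$ its dimension, $\kappa_m=m(m+N-2)$, and $\PP_n=\bigoplus_{m\le n}\HH_m$. Let $Y_m$ be the vector formed by an orthonormal basis of $\HH_m$, divided by $\sqrt{d_m}$. Then $Y_m(\theta)\cdot Y_m(\theta')=Z_m(\theta\cdot\theta')$, with $Z_m(1)=1$ and $\overline{Z_m^2}=1/d_m$. We use the following classical facts, where $N\ge3$ and constants depend only on the degrees.

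\begin{itemize}
\item[(S1)] If $q\in\PP_n$, then $\|q\|_{L^4}\le C\|q\|_{L^1}$ (hypercontractivity \cite{Be} and H\"older's inequality), $\max|\nabla_Sq|\le n\max|q|$ (Bernstein's inequality), and $\max q^2\le CN^n\|q\|^2$.
\item[(S2)] If $f$ is $L$-Lipschitz and $\bar f=0$, then $\overline{\exp f}\le\exp\frac{L^2}{2(N-2)}$ (see \cite{Le}). Hence $\|f\|\le CL/\sqrt N$, and $\{|f|>t\}$ has measure at most $2\exp(-cNt^2/L^2)$.
\item[(S3)] If $y\in\HH_m$ and $\hat y=r^my$, then $\|\nabla\hat y\|^2=m(N+2m-2)\|y\|^2$. By iteration, $\|D^j\hat y\|^2=c_{m,j}N^j\|y\|^2$, where $c_{m,j}=m(m-1)\cdots(m-j+1)+O(1/N)$ does not depend on $y$.
\item[(S4)] If $y\in\HH_m$ and $z\in\HH_{m'}$, the product rule and Bochner's formula give
\begin{align*}
2\nabla_Sy\cdot\nabla_Sz&=(\Delta_S+\kappa_m+\kappa_{m'})(yz),\\
2\nabla_S^2y:\nabla_S^2z&=(\Delta_S+\kappa_m+\kappa_{m'}-2N+4)(\nabla_Sy\cdot\nabla_Sz).
\end{align*}
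\end{itemize}
For $\Phi$ with components in $\PP_l$ we define $q_i=q_i(\Phi)$ by
$$q_0=|\Phi|^2,\qquad q_1=\frac{|\nabla_S\Phi|^2}N,\qquad q_2=\frac{|\nabla_S^2\Phi|^2}{N^2},\qquad q_3=-\frac{\Phi\cdot\Delta_S\Phi}N.$$
By (S4), $q_i\in\PP_{2l}$, and $\Pi_jq_i$ is a linear combination with bounded coefficients of the functions $\Pi_j(\Pi_m\Phi\cdot\Pi_{m'}\Phi)$. For $\Phi=Y_m$ the $q_i$ are constants, equal to $1,\ m,\ m(m-1),\ m$ up to $O(1/N)$.

\begin{lem}\label{triple}
Let $\Phi$ have components in $\HH_m$ and let $A$ be a matrix. Then
$$\|\Pi_j(\Phi\cdot AY_{m'})\|^2\le d_m\overline{Z_jZ_mZ_{m'}}\,\|A\|_{\rm op}^2\|\Phi\|^2,
\qquad d_m\overline{Z_jZ_mZ_{m'}}\le CN^{(m-m'-j)/2}.$$
\end{lem}
\begin{proof}
Let $z\in\HH_j$ with $\|z\|=1$. Then $\overline{z\,\Phi\cdot AY_{m'}}\le\|\Phi\|\,\|A\|_{\rm op}\|\Pi_m(zY_{m'})\|$. The kernel of $\Pi_m$ is $d_mZ_m$, so the Funk--Hecke formula gives $\|\Pi_m(zY_{m'})\|^2=d_m\overline{Z_jZ_mZ_{m'}}$. The last bound follows from H\"older's inequality and (S1).
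\end{proof}

\section{The spectrum of the ball. Trial functions}\label{s3}

We fix $l\ge2$ and write $k=k_l\sim d_{l-1}$. In this section $N$ is large, and all estimates are uniform in $\tau$, $s$ and $\Omega$.

\subsection{Eigenvalues and eigenfunctions of order $l$}

In polar coordinates the Hessian of $u=R(r)\Phi(\theta)$ has radial, mixed and tangential blocks $R''\Phi$, $(R/r)'\nabla_S\Phi$ and $r^{-2}R\nabla_S^2\Phi+r^{-1}R'\Phi\,{\rm Id}$. Hence $|D^2u|^2+\tau|\nabla u|^2$ equals
\begin{equation}\label{polar}
\Big(R''^2+\frac{N-1}{r^2}R'^2+\tau R'^2\Big)q_0+N\Big(2\big((R/r)'\big)^2+\frac{\tau R^2}{r^2}\Big)q_1+\frac{N^2R^2}{r^4}q_2-\frac{2NRR'}{r^3}q_3 .
\end{equation}
For $\Phi=Y_m$ and $\kappa=\kappa_m$ this becomes the expression used in \cite{Ch,BP},
\begin{equation}\label{sector}
R''^2+\frac{N-1}{r^2}R'^2+\frac{2\kappa}{r^4}\Big(rR'-\frac32R\Big)^2+\frac{\kappa(\kappa-N-\frac12)}{r^4}R^2+\tau\Big(R'^2+\frac{\kappa R^2}{r^2}\Big).
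\end{equation}
Let $\Lambda$ be the minimum of \eqref{ray} on $B$ among the functions $R(r)y(\theta)$ with $y\in\HH_l$. From now on $R$ denotes a minimizing profile. We set
$$\alpha=\frac{(l-1)N}{(l-1)N+\tau},\qquad\beta=1-\alpha.$$

\begin{lem}\label{profile}
The profile can be normalized by $R(1)=1$. Then $R''(1)=0$, $|R^{(j)}(r)|\le Cr^{l-j}$ on $[0,1]$ for $j=0,1,2$, and $\Lambda=l\big((l-1)N+\tau\big)\big(1+O(1/N)\big)$.
\end{lem}
\begin{proof}
The trial function $r^ly$ gives the upper bound for $\Lambda$. The differential equation factors as $(\Delta+a^2)(\Delta-b^2)u=0$, with $b^2=a^2+\tau$ and $a^2b^2=(1-s)N\Lambda$. The upper bound for $\Lambda$ implies $\omega:=a^2/N\le l+1$. Let
$$\varphi_t(r)=r^l\sum_{j\ge0}\frac{(tr^2/4)^j}{j!\,(l+N/2)_j},\qquad J=\varphi_{-a^2},\qquad I=\frac{\varphi_{b^2}-\varphi_{-a^2}}{a^2+b^2},$$
where $(\cdot)_j$ is the rising factorial and $I=r^{l+2}$ if $a=b=0$. Since $\Delta(\varphi_ty)=t\varphi_ty$, the profile is a combination of $J$ and $I$. The boundary condition $R''(1)=0$ shows that it is a multiple of $J-J''(1)I/I''(1)$.

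Now $I$ is a series in $r^{l+2},r^{l+4},\dots$ with nonnegative coefficients. Thus $0\le I^{(j)}(r)\le I''(1)r^{l-j}$ for $j\le2$, and $I(1)\le I''(1)/((l+1)(l+2))$. Moreover, $r^{-l}J-\exp(-\omega r^2/2)\to0$ in $C^2[0,1]$ as $N\to\infty$, uniformly in $\omega$. Therefore $J(1)\ge c$ and
$$J''(1)/J(1)=(l-\omega)^2-l-\omega+o(1)\le l^2.$$
It follows that $J(1)-J''(1)I(1)/I''(1)\ge c$, which proves the assertions on $R$. In particular $N\int_0^1R^2r^{N-1}dr=1+O(1/N)$. The lower bound for $\Lambda$ follows by keeping in \eqref{sector} only the two terms proportional to $R^2$.
\end{proof}

We extend $R$ to $r>1$. Let $w(r)=1-s+s/r$. Choose $\delta_0\in]0,1/4[$, depending only on $l$, such that $4\delta_0\max_{[0,1]}|R'|\le1$, and put $r_0=1-2\delta_0$. We set $R=1+R'(1)(r-1)$ on $[1,1+\delta_0]$ and $R=w^{-1/2}$ on $[1+2\delta_0,\infty[$, and we interpolate with a fixed smooth cut-off. Then $R\ge1/2$ and $c\le wR^2\le C$ on $[r_0,\infty[$. Also, $Ry\in W^{2,\infty}_{\rm loc}(\mathbb R^N)$ for all $y\in\PP_l$. We define
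$$\se(u)=\frac{|D^2u|^2+\tau|\nabla u|^2}{N\Lambda},\qquad \sh(u)=\frac sN{\rm div}(u^2\theta)+(1-s)u^2-\se(u).$$
By \eqref{polar} and Lemma \ref{profile},
\begin{equation}\label{hform}
\sh(R\Phi)=R^2\Big(wq_0-\frac\tau\Lambda\frac{q_1}{r^2}-\frac N\Lambda\frac{q_2}{r^4}\Big)+\frac1N\sum_{i=0}^3b_i(r)q_i-\frac{R''^2}{N\Lambda}q_0 .
\end{equation}
Here $\tau/\Lambda$ and $N/\Lambda$ equal $\beta/l$ and $\alpha/(l(l-1))$ up to a factor $1+O(1/N)$. The functions $wR^2$, $R^2/r^2$, $R^2/r^4$ and $b_i$ are uniformly bounded on $]0,\infty[$ and uniformly Lipschitz on $[r_0,\infty[$, and $R''$ is uniformly bounded. Likewise $0\le\se(R\Phi)\le C\sum_i|q_i|$.

We put $h(r)=\sh(RY_l)$ and $\Q_B(y)=|B|^{-1}\int_B\sh(Ry)dx$ for $y\in\PP_l$.

\begin{lem}\label{ball}
The following statements hold.
\begin{itemize}
\item[i)] $\Q_B(y)=\sum_{m<l}\gamma_m\|\Pi_my\|^2$, with $\gamma_m\ge1/l-C/N$.
\item[ii)] $\lambda_{k+1}(B)=\Lambda$, and all the corresponding eigenfunctions have angular order $l$.
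\item[iii)] $h(1)\ge1/(2N)$.
\end{itemize}
\end{lem}
\begin{proof}
By rotation invariance $\Q_B$ is diagonal. By the Divergence Theorem, $\Q_B(y)$ has the sign of $\Lambda$ minus the Rayleigh quotient of $Ry$, so it vanishes on $\HH_l$. For $m<l$, formula \eqref{hform} gives $\gamma_m=1-\beta\frac ml-\alpha\frac{m(m-1)}{l(l-1)}+O(1/N)$. This proves i).

By i), each order $m<l$ carries an eigenvalue below $\Lambda$. If $u=0$ on $\partial B$, Hardy's inequality gives $\int_B|\nabla u|^2\ge cN^2\int_Bu^2$. Hence $\int_B|D^2u|^2\ge N^{-1}\int_B(\Delta u)^2\ge cN^3\int_Bu^2$, and the quotient of $u$ is at least $cN(N+\tau)>\Lambda$. So in each order the second eigenvalue of the radial problem, if any, exceeds $\Lambda$. Since \eqref{sector} is increasing in $m\ge l$, strictly where the profile does not vanish, ii) follows.

For $t\le1$ let $M(t)=st^{N-1}R(t)^2+(1-s)N\int_0^tR^2r^{N-1}dr$. Using $R(tr)$ as a competitor in the definition of $\Lambda$, we get $|B|^{-1}\int_{tB}\se(RY_l)dx\ge M(t)/t$. Therefore
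$$N\int_0^th\,r^{N-1}dr\le M(t)(1-1/t),$$
with equality at $t=1$. Comparing left derivatives gives $Nh(1)\ge M(1)=1+O(1/N)$.
\end{proof}

\subsection{Correction by harmonics of lower order}

\begin{prop}\label{calib}
Let $C_0>0$, and let $T:\HH_l\to\PP_{l-1}$ be linear with $\|T\|_{\rm op}\le C_0$. Put $\Phi=Y_l-TY_l$, where $T$ acts on each component. If $N$ is large enough in terms of $l$ and $C_0$, then $[\sh(R\Phi)]\ge cD$ and $\se(R\Phi)\le C$.
\end{prop}
\begin{proof}
We have $\Pi_m\Phi=T_mY_m$, where the matrices $T_m$ satisfy $\|T_m\|_{\rm op}^2\le Cd_m/d_l\le CN^{m-l}$. Hence
\begin{equation}\label{qclose}
q_i(\Phi)=q_i(Y_l)+O(N^{-1/2})\quad\text{uniformly on }S,
\end{equation}
which gives the bound on $\se$. Let $\eps=\|TY_l\|$ and $H(r,\theta)=\sh(R\Phi)$, and write
$$H(1,\theta)=h(1)+p(\theta)+g(\theta),\qquad p\in\PP_1,\quad g\perp\PP_1.$$
By \eqref{qclose} and (S1), the function $p+g$ and its gradient are $O(N^{-1/2})$. The same holds for $p$, because $p$ is affine, $\bar p=\overline{p+g}$ and $\|\nabla_Sp\|\le\|\nabla_S(p+g)\|$. So it holds for $g$ too.

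By (S4), $\Pi_j(p+g)$ is a bounded combination of the functions $\Pi_j(\Pi_m\Phi\cdot T_{m'}Y_{m'})$ with $m<l$ and $m'\le l$. Thus $\|p\|\le C\eps$. For $j\ge2$, Lemma \ref{triple} bounds the squared norm of each of these functions by $CN^{(m+m'-2l-j)/2}\eps^2$. Therefore
\begin{equation}\label{gsmall}
\|g\|^2\le CN^{-3/2}\eps^2 .
\end{equation}
Since $|\Omega|=|B|$ and $[\theta]=0$,
\begin{equation}\label{split}
[H]=\Q_B(\Phi)+\frac1{|B|}\int_{\mathbb R^N}(1_\Omega-1_B)\big(H-h(1)-p\big)dx,
\end{equation}
and $\Q_B(\Phi)\ge\eps^2/(2l)$ by Lemma \ref{ball}. We estimate the integral in two regions.

For $r\ge r_0$, \eqref{hform} and \eqref{qclose} give
$$H(r,\theta)-H(1,\theta)=R^2\big(w-\beta r^{-2}-\alpha r^{-4}\big)+O(N^{-1/2})\delta(r)-\frac{R''^2q_0}{N\Lambda}.$$
The first term is at least $wR^2(1-1/r)$ if $r\ge1$, and at most $R^2(r-1)/r^2$ if $r\le1$. The last term is nonpositive. For $r\ge1$ it is $O(N^{-2})\delta(r)$, since $R''=0$ on $[1,1+\delta_0]$. Hence ${\rm sgn}(r-1)\big(H(r,\theta)-H(1,\theta)\big)\ge2c\,\delta(r)$, and the integrand in \eqref{split} is at least $c\,\delta1_{\Omega\setminus B}-(|g|-c\,\delta)_+$. Integrating along rays, and then using the Cauchy--Schwarz inequality, (S1), (S2) and \eqref{gsmall}, we obtain
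$$\frac1{|B|}\int_{\mathbb R^N}(|g|-c\,\delta)_+dx\le CN\,\overline{g^2\exp(N|g|/c)}\le CN\|g\|^2\le CN^{-1/2}\eps^2 .$$
Here (S2) applies because $Ng$ has zero mean and is $C\sqrt N$-Lipschitz.

For $r<r_0$ let $v=\beta r^{-2}+\alpha r^{-4}$, so that $w\le1/r\le r_0v$. Discarding nonpositive terms and using $|R'|\le Cr$, we find
$$H\le-cvR^2+\frac CN|RR'|(1+\alpha r^{-3})\le-cvR^2+\frac CN\sqrt v\,|R|\le\frac C{N^2}.$$
By Lemma \ref{ball} iii), the integrand is at least $-(|p|-\frac1{4N})_+\ge-Np^2$. So this region contributes at least $-CNr_0^N\eps^2$.

For large $N$ both errors are absorbed by $\eps^2/(2l)$.
\end{proof}

\section{Competing domains. Concentration of the volume}\label{s4}

We call \emph{competing sequence} a sequence of data $(N,\tau,s,\Omega,\eta)$ such that
$$N\to\infty,\qquad\eta\ge0,\qquad N\eta\to0,\qquad\lambda_{k+1}(\Omega)\ge\Lambda/(1+\eta).$$
We fix one and omit its label. Limits are taken along it, statements refer to its sufficiently late terms, and constants may depend on it. By the min-max principle the form
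$$\B(u)=s\langle u^2\rangle+(1-s)[u^2]-(1+\eta)[\se(u)]$$
has index at most $k$. Let $\sg(u)=|\nabla u|^2/N+|D^2u|^2/N^2$, so that $\se\le(\frac12+o(1))\sg$. The sharp Sobolev inequality in $BV$ for $u^21_\Omega$, followed by H\"older's inequality, gives $\langle u^2\rangle+\frac2N[|u||\nabla u|]\ge[u^2]$. Consequently
\begin{equation}\label{bulk}
\B(u)\ge[u^2-\se(u)]-o(1)[u^2+\sg(u)].
\end{equation}

We say that a sequence $f\in C^2(\overline\Omega)$ is \emph{slow} if $\sup\sg(f)\to0$. We denote by $\mu_f$ the probability measure on $\Omega$ proportional to $\exp(-2f)dx$. Applying \eqref{bulk} to $u\exp(-f)$ and using the Leibniz rule, we find $\epsilon\to0$ such that
\begin{equation}\label{tilt}
\B_f(u)=\int\big(u^2-\se(u)-\epsilon(u^2+\sg(u))\big)d\mu_f\quad\text{has index at most }k.
\end{equation}

The next proof uses the conjugation argument of Combes and Thomas \cite{CT}. Finding a heavy ball for an $L^p$ norm from spectral information is close in spirit to \cite{ANNRW}.

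\begin{lem}\label{heavy}
If $f$ is slow, some ball of radius $1+o(1)$ has $\mu_f$-measure at least $cN^{-l}$.
\end{lem}
\begin{proof}
Write $\mu=\mu_f$ and set $\gamma=1/(20l)$, $p=40l^2$, $n=p/\gamma$, $t=N^{-1/2+2\gamma}$.

\emph{Step 1.} Let $L$ be the operator in $L^2(\mu)$ associated with the form $\int\sg(u)d\mu$ on $H^2(\Omega)$. It has compact resolvent and, by \eqref{tilt}, at most $k$ eigenvalues in $[0,1]$. Let $G=(1+N^{2\gamma}L)^{-1}$ and $K=G^n1_{[0,1]}(L)$. Then $\|G^n-K\|_{\rm op}\le N^{-2p}$, and the kernel of $K$ satisfies
$$\iint K\,d\mu\,d\mu=1,\qquad\iint K^2d\mu\,d\mu\le k.$$
For $\xi\in S$ and $z\in\mathbb C$, let $U_z$ be the multiplication by $\exp(iz\,\xi\cdot x)$. Conjugation by $U_z$ changes $\nabla u$ by at most $|z||u|$, and $D^2u$ by at most $2|z||\nabla u|+|z|^2|u|$. If $|z|\le c_0N^{1/2-\gamma}$, it therefore changes the form $\int(|u|^2+N^{2\gamma}\sg(u))d\mu$ by at most $Cc_0$ times itself. For a small fixed $c_0$ we deduce that $\|U_zGU_{-z}\|_{\rm op}\le2$ on this disk.

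By Cauchy's estimates, the $n$-th finite difference at $0$ of the entire function $U_zG^nU_{-z}$, with real step $z\in[0,1/t]$, has norm at most $CN^{-n\gamma}=CN^{-p}$. Since $U_z$ is unitary for real $z$, the same holds with $K$ in place of $G^n$. The latter difference has rank at most $(n+1)k$, so its Hilbert--Schmidt norm satisfies
$$\iint K(x,x')^2\big|\exp(iz\,\xi\cdot(x-x'))-1\big|^{2n}d\mu\,d\mu\le CkN^{-2p}.$$
Averaging over $z\in[0,1/t]$, we get for every $\xi\in S$
\begin{equation}\label{offdiag}
\iint_{\{|\xi\cdot(x-x')|>t\}}K^2d\mu\,d\mu\le CkN^{-2p}.
\end{equation}

\emph{Step 2.} Let $\varsigma$ be the average of the uniform probability on $S$ and the law of $(x-x')/|x-x'|$ under $\mu\otimes\mu$. Call $(x,x')$ a good pair if $\varsigma\{\xi:|\xi\cdot(x-x')|>t\}\le N^{-p}$. By \eqref{offdiag}, the integral of $K^2$ over the other pairs is at most $CkN^{-p}=o(1)$. Hence $1\le o(1)+\big(k\,(\mu\otimes\mu)(\text{good pairs})\big)^{1/2}$. So there is $x_0$ such that $(x,x_0)$ is good for all $x$ in a set of $\mu$-measure at least $1/(2k)$.

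Consider the norm $|v|_*=(\int|\xi\cdot v|^pd\varsigma)^{1/p}\ge c|v|/\sqrt N$. If $(x,x_0)$ is good, the uniform part of $\varsigma$ forces $|x-x_0|\le2t\sqrt N$. Then $|x-x_0|_*^p\le t^p+N^{-p}(2t\sqrt N)^p\le2t^p$. Let
$$f_1(x)=\big(1+|x-x_0|_*^p/t^p\big)^{1/p}.$$
Differentiating under the integral sign and using H\"older's inequality, we get $|\nabla f_1|\le C/t$ and $|D^2f_1|\le C/t^2$. Thus $f_1$ is slow. Since $\int\exp(-2f_1)d\mu\ge c/k$, the measure $\pi=\mu_{f+f_1}$ satisfies $\pi\le Ck\mu$ and $\int\exp(2f_1)d\pi\le Ck$. In particular $\|f_1\|_{L^{4l}(\pi)}\le C\log N$.

Let $X,X'$ be independent with law $\pi$ and mean $a$, and put $W=X-a$, $W'=X'-a$. The $L^{4l}$ norms of $|W|_*$ and of $|X-X'|/\sqrt N$ are at most $Ct\log N$. The law of the direction of $X-X'$ is at most $Ck^2\varsigma$. By Jensen's and H\"older's inequalities, for every $v\in\mathbb R^N$,
$$\|v\cdot W\|_{L^{2l}}\le\|v\cdot(X-X')\|_{L^{2l}}\le Ct\sqrt N(\log N)\,k^{2/p}|v|_* .$$
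As $k^{2/p}\le CN^\gamma$, taking $v=W'$ gives $\|W\cdot W'\|_{L^{2l}}\le CN^{-1/2+6\gamma}$. Therefore
\begin{equation}\label{HS}
k\,\mathbb E(W\cdot W')^{2l}\le CN^{-1+12l\gamma}=o(1).
\end{equation}

\emph{Step 3.} Let $\Gamma$ be the Gram matrix in $L^2(\pi)$ of the components of $F=(x-a)^{\otimes l}$. Then $|\Gamma|^2=\mathbb E(W\cdot W')^{2l}$. The matrix of $\B_{f+f_1}$ on these components is at most $\Gamma$, and has at most $k$ positive eigenvalues. So its trace is at most $\sqrt k\,|\Gamma|$, which tends to zero by \eqref{HS}. On the other hand,
\begin{align*}
|\nabla F|^2&=l(N+l-1)|x-a|^{2l-2},\\
|D^2F|^2&=l(l-1)(N+l-1)(N+l-2)|x-a|^{2l-4}.
\end{align*}
We obtain
$$(1-o(1))\,\mathbb E|W|^{2l}\le\alpha\,\mathbb E|W|^{2l-4}+\beta\,\mathbb E|W|^{2l-2}+o(1).$$
By H\"older's inequality, $\varrho:=\max\{1,\|W\|_{L^{2l}}\}\to1$. By Markov's inequality, the ball $B(a,(1+1/N)\varrho)$ has $\pi$-measure at least $1/(N+1)$. We conclude since $\pi\le Ck\mu$.
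\end{proof}

Next we show that there is no room for two independent slowly varying functions.

\begin{lem}\label{two}
There is no subsequence along which one can find points $x_1,x_2$ and functions $f_1,f_2\in C^2(\mathbb R^N)$ with all the following properties:
\begin{itemize}
\item[i)] $f_i$ is supported in $B(x_i,1+o(1))$ and $|f_i|\le N^C$;
\item[ii)] $[f_if_{i'}]\to\delta_{ii'}$ and $[\sg(f_i)]\to0$;
\item[iii)] either $x_1=x_2$ or $f_1f_2=0$.
\end{itemize}
\end{lem}
\begin{proof}
Suppose there is one. Let $d=d_{l-1}$ and $P=r^{l-1}Y_{l-1}$. For $b=(b_1,b_2)\in\mathbb R^{2d}$ put $u_b=\sum_if_i\,b_i\cdot P(x-x_i)$. There is a subspace of dimension $2d-k\sim d$ on which $\B(u_b)\le0$. Let $A_{ii'}$ be the $d\times d$ blocks of the orthogonal projection onto it, and let $b$ run through an orthonormal basis of it.

The terms of $D^ju_b$ containing derivatives of the $f_i$ have total mean square at most $CN^j\sum_i[\sg(f_i)]$, as one sees by summing over a basis of the whole of $\mathbb R^{2d}$. Hence, for $j=0,1,2$,
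$$N^{-j}\sum_b[|D^ju_b|^2]=\sum_{i,i'}\big[f_if_{i'}\,q_{ii'}(x-x_i)\big]+o(1),\qquad q_{ii'}=N^{-j}A_{ii'}D^jP\cdot D^jP .$$
The homogeneous polynomial $q_{ii'}$ is bounded by $C$ on $S$, and by (S3) its mean there is $c_{l-1,j}\,{\rm tr}A_{ii'}/d$. Fix $t>0$. By (S1) and (S2), the part of $B(0,1+o(1))$ where $q_{ii'}$ differs from this mean by more than $t$ has measure at most $C\exp(-c_tN)|B|$. By i) and ii), the right-hand side above therefore equals $c_{l-1,j}+o(1)$. Now \eqref{bulk} gives
$$0\ge\sum_b\B(u_b)\ge1-\beta\frac{l-1}l-\alpha\frac{l-2}l-o(1)\ge\frac1l-o(1),$$
which is a contradiction.
\end{proof}

\begin{prop}\label{poinc}
There is a ball $B'=B(x_1,1+o(1))$ such that $|\Omega\setminus B'|/|B|=O(N^{-n})$ for every $n$. Moreover, let $E$ denote the mean over $\Omega\cap B'$. For every $n$ there is $C$ such that, for all $f\in C^2(\mathbb R^N)$,
\begin{equation}\label{P}
E(f-Ef)^2\le C\Big(E\,\sg(f)+N^{-n}\sup_{B(x_1,2)}\big(f^2+|\nabla f|^2+|D^2f|^2\big)\Big).
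\end{equation}
\end{prop}
\begin{proof}
Let $B(x_1,\varrho_1)$ be given by Lemma \ref{heavy} with $f=0$, and put $B_j=B(x_1,\varrho_1+jN^{-1/8})$ and $B'=B_3$. The radial cut-off functions $\chi$ used below take values in $[0,1]$ and vary on shells of width $N^{-1/8}$ and radius at least $1$. They can be chosen with $\sg(\chi)\le CN^{-3/4}$.

Suppose that $|\Omega\setminus B_3|\ge N^{-n}|B|$ along a subsequence. Take $\chi=1$ on $B_2$ and $\chi=0$ outside $B_3$, and apply Lemma \ref{heavy} to the slow function $\chi\log^2N$. Since $\exp(-2\log^2N)$ decays faster than any power, we get a ball $\tilde B$ of radius $1+o(1)$ with $|\Omega\cap\tilde B\setminus B_2|\ge cN^{-l-n}|B|$.

Let $\chi_1$ be a cut-off equal to $1$ on $B_0$ and to $0$ outside $B_1$. Let $\chi_2$ be a product of two cut-offs, equal to $1$ on $\tilde B\setminus B_2$, and to $0$ on $B_1$ and at distance more than $N^{-1/8}$ from $\tilde B$. With $m=\lceil\log N\rceil$ we have $[\chi_i^{2m}]\ge cN^{-l-n}$, hence
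$$[\sg(\chi_i^m)]\le Cm^4N^{-3/4}[\chi_i^{2m-4}]\le Cm^4N^{-3/4}[\chi_i^{2m}]^{1-2/m}=o(1)[\chi_i^{2m}].$$
The functions $f_i=\chi_i^m/[\chi_i^{2m}]^{1/2}$ contradict Lemma \ref{two}. This proves the first assertion.

If \eqref{P} fails, then along a subsequence there are functions $f$ with $Ef=0$, $Ef^2=1$ and $E\sg(f)\to0$, whose $C^2$ norms on $B(x_1,2)$ are bounded by a power of $N$. Take $\chi=1$ on $B_3$ and $\chi=0$ outside $B_4$. By the first assertion, $f_1=\chi$ and $f_2=\chi f$ contradict Lemma \ref{two}.
\end{proof}

We now return to the trial functions, and consider on $\PP_l$ the form
$$\Q(y)=[\sh(Ry)]-\eta[\se(Ry)].$$
By the Divergence Theorem $\langle u^2\rangle\ge N^{-1}[{\rm div}(u^2\theta)]$. Thus $\Q(y)\le\B(Ry)$, and $\Q$ has index at most $k$.

\begin{lem}\label{bounded}
We have $D\le C/N$, and $[q^2]\le C\|q\|^2$ for all $q=q(\theta)\in\PP_{2l}$.
\end{lem}
\begin{proof}
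Let $a=Ex$. By \eqref{P}, $E(\xi\cdot(x-a))^2\le C/N$ for $\xi\in S$. Choose $\xi$ with $a=|a|\xi$. We have $|x-a|\le3$ on $B'$, $[\theta]=0$, and $[r^{-2}]\le N/(N-2)$ by comparison with $B$. Hence
$$\frac{|a|}{|a|+3}\le|a|\,E\frac1r=E(\xi\cdot\theta)-E\frac{\xi\cdot(x-a)}r\le\frac C{\sqrt N}.$$
So $|a|^2\le C/N$, $B(x_1,2)\subset B(0,4)$, and $E(\xi\cdot x)^2\le C/N$ for all $\xi\in S$. The tensors $M_i=Ex^{\otimes i}$ then satisfy $|M_i|^2=E_xE_{x'}(x\cdot x')^i\le C/N$ for $1\le i\le l$.

Let $y\in\HH_m$, with $m\le2l$ and $\|y\|=1$. By (S1) and (S3), all derivatives of $\hat y$ are bounded on $B(0,4)$ by a fixed power of $N$. So the last term in \eqref{P} and the contributions of $\Omega\setminus B'$ and $\{r<1/2\}$ are negligible. Applying \eqref{P} successively to $\hat y$ and to its derivatives, we get
\begin{equation}\label{iter}
[y^2]\le CE\hat y^2+1,\qquad E\hat y^2\le C\sum_{j=0}^mN^{-j}|ED^j\hat y|^2+1 .
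\end{equation}

Take at most $k$ orthonormal functions $y_i\in\HH_l$, and write $\hat y_i=A_i:x^{\otimes l}$ with $A_i$ symmetric. By (S3) the $A_i$ are orthogonal and $|A_i|^2\le CN^l$. We sum \eqref{iter} over $i$. The terms with $j=l$ give at most $Ck$. For $j<l$, each of the $N^j$ entries of $ED^j\hat y_i$ is $l!/(l-j)!$ times the scalar product of $A_i$ with a tensor of norm $|M_{l-j}|$ which does not depend on $i$. By Bessel's inequality these terms give at most $CN^l|M_{l-j}|^2$. Thus $\sum_i[y_i^2]\le CN^{l-1}$.

Choose as $y_i$ the eigenvectors of $\Q|_{\HH_l}$ with positive eigenvalue. Since $\se\ge0$, we have $\Q(y)\le C[y^2]$, and so $\Q(Y_l)=d_l^{-1}{\rm tr}\,\Q|_{\HH_l}\le C/N$. Proposition \ref{calib} with $T=0$ gives $D\le C/N$.

By Markov's inequality there is $C_1$ such that $\Omega_1=\Omega\cap B'\cap\{r\le1+C_1/N\}$ has measure at least $|B|/2$. We prove by induction on $m\le2l$ that $E\hat y^2\le C\|y\|^2$ on $\HH_m$. The case $m=0$ is trivial. The inductive hypothesis, (S3) and \eqref{P} give $E(\hat y-E\hat y)^2\le C\|y\|^2$. Moreover,
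$$|B|^{-1}\int_{\Omega_1}\hat y^2dx\le(1+C_1/N)^{N+2m}\|y\|^2\le C\|y\|^2.$$
The triangle inequality in $L^2(\Omega_1)$ gives $|E\hat y|\le C\|y\|$, which completes the induction. We conclude by the first inequality in \eqref{iter}.
\end{proof}

\section{The isoperimetric inequalities}\label{s5}

\subsection{Arbitrary domains in large dimension}

\begin{thm}\label{T1}
For every $l\ge2$ there exist $N_l$ and $c_l>0$, depending only on $l$, such that
$$\lambda_{k_l+1}(\Omega)\le\lambda_{k_l+1}(\Omega^*)\Big(1-\frac{c_l}N\A(\Omega)^2\Big)$$
for all $N\ge N_l$, all $\tau\ge0$, all $\rho_0,\rho_1\ge0$ not both zero, and all bounded domains $\Omega\subset\mathbb R^N$ of class $C^1$.
\end{thm}
\begin{proof}
Suppose not. By Lemma \ref{ball} ii), for every large $n$ there are data with $N\ge n$ and $\lambda_{k+1}(\Omega)>\Lambda\big(1-\A(\Omega)^2/(nN)\big)$. Such a domain is not a ball, so $\A(\Omega)>0$. We obtain a competing sequence with $N\eta=o(\A(\Omega)^2)$.

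For $y\in\PP_l$ we have $\|q_i(y)\|\le C\|q_i(y)\|_{L^1}\le C\|y\|^2$. Hence Lemma \ref{bounded} gives
\begin{equation}\label{L2}
[\sh(Ry)^2+\se(Ry)^2]\le C\|y\|^4,
\end{equation}
and the same bound holds with $B$ in place of $\Omega$. In particular $|\Q(y)|\le C\|y\|^2$.

Diagonalize $\Q$ on $\PP_{l-1}$. Let $z_1,\dots,z_j$ be the orthonormal eigenvectors with eigenvalue less than $1/(2l)$, and let $V$ be the span of the other $k-j$. Define $T:\HH_l\to V$ by requiring $y-Ty$ to be $\Q$-orthogonal to $V$. Then $\|T\|_{\rm op}\le C$. Since $\Q$ is positive definite on $V$ and has index at most $k$, the form $y\mapsto\Q(y-Ty)$ has at most $j$ positive eigenvalues, each at most $C$. So $\Q(Y_l-TY_l)\le Cj/d_l$, and Proposition \ref{calib} yields
\begin{equation}\label{key}
D\le C(j/d_l+\eta).
\end{equation}

We first show that $j=o(k)$. Let $\Psi=k^{-1/2}(z_1,\dots,z_j)$. Comparison with a full orthonormal basis of $\PP_{l-1}$ shows that $q_i=q_i(\Psi)$ satisfies $|q_i|\le C$. By (S1), (S2) and Lemma \ref{bounded}, $[(q_i-\bar q_i)^2]\le C/N$. Also $[\delta]\le D+C/N\le C/N$. When integrating \eqref{hform} over $\Omega$ or over $B$, we may thus replace $r$ by $1$ and $q_i$ by $\bar q_i$, with an error $o(1)$. Hence
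$$\frac j{2lk}\ge\Q(\Psi)=\Q_B(\Psi)+o(1)\ge\frac j{lk}-o(1),$$
and $j=o(k)$ follows.

Now \eqref{key} gives $ND\to0$, so $|\Omega\triangle B|/|B|\to0$ by \eqref{AD}. By \eqref{L2} and the Cauchy--Schwarz inequality, $|\Q(y)-\Q_B(y)|\le o(1)\|y\|^2$ on $\PP_l$. Lemma \ref{ball} i) then shows that $j=0$. Finally \eqref{AD} and \eqref{key} give $\A(\Omega)^2\le CN\eta=o(\A(\Omega)^2)$, a contradiction.
\end{proof}

\begin{corol}
Let $N\ge N_2$ and $\tau=0$. For both the Steklov and the Neumann problem, balls are the only maximizers of the fundamental tone $\lambda_{N+2}$ among bounded $C^1$ domains of given measure.
\end{corol}

\subsection{Domains of small asymmetry in any dimension}

\begin{thm}\label{T2}
Let $\tau=0$ and $\rho_1=0$. For every $N\ge2$ there exist $a_N,c_N'>0$ such that every bounded $C^1$ domain with $\A(\Omega)\le a_N$ satisfies
$$\lambda_{N+2}(\Omega)\le\lambda_{N+2}(\Omega^*)\big(1-c_N'\A(\Omega)^2\big).$$
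\end{thm}
\begin{proof}
In this proof $N$ is fixed and constants depend on it. By \cite[\S6]{BP}, $\Lambda=\lambda_{N+2}(B)=2(N+8/5)$, with eigenfunctions $Ry$, where $y\in\HH_2$ and $R=(6r^2-r^4)/5$. As suggested there, we now extend $R$ by $(8r-3)/5$ for $r>1$. By \eqref{sector}, $25|D^2(RY_2)|^2$ equals
\begin{gather*}
144(1-r^2)^2+16(N-1)(3-r^2)^2+N(6-5r^2)^2+N(2N-1)(6-r^2)^2\quad(r\le1),\\
64(N-1)t^2+N(9t^2-8t)^2+N(2N-1)(8t-3t^2)^2\quad(t=1/r\le1).
\end{gather*}
This function decreases in $r$. For the second line, note that $(9t-8)(18t-8)\ge-8$ and $(8-3t)(8-6t)\ge10$. So its integral over $\Omega$ is at most that over $B$.

Let $\ell=\ell_0+\ell_1$ be the componentwise $L^2(\partial\Omega)$ projection of $RY_2$ onto the affine functions, with $\ell_0$ constant and $\ell_1$ linear. Put $F=RY_2-\ell$. The Rayleigh principle gives $\lambda_{N+2}(\Omega)\langle|F|^2\rangle\le\Lambda$. If the theorem fails, there is therefore a sequence of domains with $0<\A(\Omega)\to0$ and
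\begin{equation}\label{contr}
\langle|F|^2\rangle\le1+o(\A(\Omega)^2).
\end{equation}
The function $a\mapsto\int_{B(a,1)}r\,dx$ is radial and strictly convex, with gradient $\int_{B(a,1)}\theta\,dx$. Hence $[\theta]=0$ and $\A(\Omega)\to0$ imply $|\Omega\triangle B|\to0$.

Let $\chi(r)$ be a cut-off supported in $]1/2,2[$ and equal to $1$ near $1$, and let $\eps=\|\ell\|$. The Divergence Theorem for $\chi|F|^2\theta$, on $\Omega$ and on $B$, gives $\langle|F|^2\rangle\ge(1-o(1))(1+\eps^2)$. So $\eps\to0$. Define
$$\zeta=2(N+\tfrac35)\,Y_2\cdot\ell_0+2(N+\tfrac85)\,Y_2\cdot\ell_1=\zeta_1+\zeta_2+\zeta_3,\qquad z=\sum_{m=2}^3\frac{\zeta_m}{6+\kappa_m},$$
where $\zeta_m\in\HH_m$. We use the tilted field
$$X=\min\{1,4r\}\,|F|^2\frac{\theta-\chi\nabla_Sz}{\sqrt{1+\chi^2|\nabla_Sz|^2}},\qquad H={\rm div}X,$$
which satisfies $|X|\le|F|^2$. Let $H_0(r)$ be the function $H$ corresponding to $\ell=0$. For $r<1/4$ we have $H_0\le H_0(1)/2$. For $r>1/4$, $H_0=2RR'+(N-1)R^2/r$ is strictly increasing and grows linearly, and $H_0'(1)=\frac{128}{25}+\frac{11}5(N-1)>7$. Moreover $|H-H_0|\le C\eps(1+r)$, and $H-H_0=O(\eps)$ in $C^1$ near $S$. Hence, for some fixed $\delta_1>0$,
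$${\rm sgn}(r-1)\big(H(r,\theta)-H(1,\theta)\big)\ge7\min\{|r-1|,\delta_1\}.$$
A direct computation gives
$$H(1,\theta)=H_0(1)-\zeta-\Delta_Sz+O(\eps^2)=H_0(1)-\zeta_1-6z+O(\eps^2).$$
As in \eqref{split},
$$\langle|F|^2\rangle\ge\frac{[H]}N=\overline{X\cdot\theta}+\frac1{|\partial B|}\int_{\mathbb R^N}(1_\Omega-1_B)\big(H-H_0(1)+\zeta_1\big)dx.$$
The first term is $1+\eps^2-\frac12\|\nabla_Sz\|^2+o(\eps^2)$. In the second we split the slope as $7=1+6$. The slope $1$ contributes at least $cD$. On each ray, the remainder can be negative only between $r=1$ and $r=1+z+O(\eps^2)$, where it contributes at least $-3z^2+o(\eps^2)$. Therefore
\begin{equation}\label{second}
\langle|F|^2\rangle\ge1+cD+\eps^2-\sum_{m=2}^3\frac{\|\zeta_m\|^2}{2(6+\kappa_m)}+o(\eps^2).
\end{equation}
We use the first inequality of Lemma \ref{triple}, valid for all $N\ge2$, together with $Z_1Z_2=(NZ_3+2Z_1)/(N+2)$, $d_2=(N-1)(N+2)/2$ and $d_3=N(N-1)(N+4)/6$. This gives
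\begin{align*}
\tfrac12\|\zeta_2\|^2&\le\frac{4(N+3/5)^2}{(N-1)(N+2)}\|\ell_0\|^2\le7\|\ell_0\|^2,\\
\tfrac12\|\zeta_3\|^2&\le\frac{12N(N+8/5)^2}{(N-1)(N+2)(N+4)}\|\ell_1\|^2\le13\|\ell_1\|^2 .
\end{align*}
Since $6+\kappa_2\ge10$ and $6+\kappa_3\ge15$, \eqref{second} gives $\langle|F|^2\rangle\ge1+cD$. This contradicts \eqref{AD} and \eqref{contr}.
\end{proof}

\begin{prop}
The exponent $2$ in Theorems \ref{T1} and \ref{T2} cannot be lowered.
\end{prop}
\begin{proof}
We use a perturbation of the kind considered in \cite{BDR,BCP}. Let $P=x_1^3-3x_1x_2^2$, and let $\Omega_t$ be the image of $B$ under $x\mapsto(1+tP(x))x$. Since $P$ is orthogonal on $S$ to the affine functions, $|\Omega_t|=|B|+O(t^2)$ and $c|t|\le\A(\Omega_t)\le C|t|$ for small $t$.

Pulled back to $B$, the forms in \eqref{ray} are analytic in $t$. The reflection $x\mapsto-x$ changes $t$ into $-t$, and acts on the eigenspace of $\Lambda$ as multiplication by $(-1)^l$. So the first variations of both forms vanish on this eigenspace. By analytic perturbation theory \cite[Ch.~VII]{Ka}, $\lambda_{k+1}(\Omega_t)=\Lambda+O(t^2)=\lambda_{k+1}(\Omega_t^*)+O(t^2)$.
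\end{proof}

\section{Concluding remarks}\label{s6}

Since $H^2(\Omega)$ is dense in $H^1(\Omega)$, the min-max principle shows that $\lambda_j(\Omega)/\tau$ converges, as $\tau\to\infty$, to the $j$-th eigenvalue of the membrane with the same densities. The constants in Theorem \ref{T1} do not depend on $\tau$, so \eqref{main} passes to the limit. For the Neumann Laplacian, with eigenvalues $0=\mu_1<\mu_2\le\cdots$, we obtain a Szeg\H o--Weinberger inequality for higher eigenvalues:
$$\mu_{k_l+1}(\Omega)\le\mu_{k_l+1}(\Omega^*)\Big(1-\frac{c_l}N\A(\Omega)^2\Big),\qquad N\ge N_l .$$

The same limit, together with the result of \cite{AV} recalled in the Introduction, shows that \eqref{main} fails for the Steklov problem when $N=2$, $l\ge2$ and $\tau$ is large. Some restriction on the dimension in Theorem \ref{T1} is therefore necessary.

Our proof is by contradiction and gives no numerical value for $N_l$. For $\tau=0$ and $N<N_2$ we have proved the conjecture of \cite{BP} only for the Steklov problem and for domains of small asymmetry.

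\end{document}
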